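# TAIL EQUIVALENCE AND PROBABILITY INEQUALITIES FOR SUMS OF ABSOLUTE DEVIATIONS OF ORDER STATISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the tails of $\sum_i|X_{n:i}-\mathbb EX_{n:i}|$ and of the empirical Kantorovich distance multiplied by $n$ with the two-sided tail of the centered sum, at the level $x\sqrt n$. For a distribution with mean 0 and variance 1, the ratios tend to 1 as $n\to\infty$ and then $x\to\infty$ if and only if the quantile function varies slowly at both ends. Under this condition, we bound the relative error in an explicit zone. For symmetric log-concave distributions, the equivalence extends to every fixed large-deviation level inside the support. For the exponential distribution, the ratios lie between $1$ and $1+C/\ln(2+x)$ for all $n$ and $x\geqslant0$, and the logarithmic order is exact.

*Keywords:* order statistics, generalized L-statistics, Kantorovich distance, large deviations, exact asymptotics, slow variation, log-concave distributions.

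## 1. INTRODUCTION

Consider independent observations $X_1,\dots,X_n$ with a common distribution function $F$, standardized so that $\mathbb EX_1=0$ and $\mathbb EX_1^2=1$. Write $X_{n:1}\leqslant\dots\leqslant X_{n:n}$ for the order statistics, $F_n$ for the empirical distribution function, and $Q(t)=\inf\{u:F(u)\geqslant t\}$ for the quantile function. We study two generalized L-statistics, that is, statistics of the form $\sum_ih_{ni}(X_{n:i})$:

$$T_n=\sum_{i=1}^n|X_{n:i}-\mathbb EX_{n:i}|,\qquad W_n=n\sum_{i=1}^n\int_{(i-1)/n}^{i/n}|X_{n:i}-Q(t)|\,dt .$$

The quantity $W_n/n=\int|F_n-F|\,du$ is the Kantorovich (Wasserstein) distance between $F_n$ and $F$. Both statistics are at least $|S_n|$, where $S_n=X_1+\dots+X_n$.

For exponential samples, the inequality of Baklanov and Borisov [2, Theorem 1] gives

$$\mathbb P\{T_n\geqslant x\sqrt n\}\leqslant\exp\Big\{-\frac{x^2-2Cx}{2(1+x/\sqrt n)}\Big\},\qquad x\geqslant2C. \tag{1}$$

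They noticed that this is nearly Bernstein's bound for $S_n$, and drew the conclusion, which they found unexpected, that $T_n$ and $S_n$ deviate with much the same probabilities. Their observation compares two upper bounds, and for $x\leqslant\sqrt n$ these differ by a factor exponential in $x$. We ask whether the probabilities themselves are asymptotically equal, and for which $F$. To treat both statistics at once, put

$$R_n(x)=\frac{\mathbb P\{\max(T_n,W_n)>x\sqrt n\}}{\mathbb P\{|S_n|>x\sqrt n\}}\geqslant1\qquad(0/0=1). \tag{2}$$

Earlier work bearing on this question falls into three groups. The first consists of upper bounds: see [2], [10] for generalized L-statistics and [8], [11], [13] for the Kantorovich distance. The latter bounds apply far beyond the real line, but they do not determine the probability up to a bounded factor.

The second group gives logarithmic asymptotics. It includes Sanov's theorem in the Kantorovich metric [20] and deviation principles for matching problems [4], [14]. The role of extremal Lipschitz functions in such questions is known from these works and from [6].

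The third group concerns the limit $\int|B^0|\,dQ$ of $W_n/\sqrt n$, where $B^0$ is a Brownian bridge (see [3]). For the uniform distribution, Tolmatz [19] found its exact tail asymptotics, which agree with those of $|\int B^0\,dQ|$. Talagrand [18] characterized the Gaussian processes whose supremum has asymptotically the same tail as the coordinate of largest variance; see also [12]. These are the closest results to ours. When $W_n/\sqrt n$ converges, the part of Theorem 2 concerning $W_n$ may be regarded as an explicit two-sided form of Talagrand's criterion for one process. Results on the limit law, however, give no range of $x$ for a given $n$. We know of no earlier result that determines the tail of $T_n$ or $W_n$ up to a factor $1+o(1)$ at large deviations for a continuous $F$.

In Section 2, we show that equivalence in the iterated limit holds exactly when $Q$ varies slowly at both ends. Under this condition, we estimate $R_n(x)-1$ in an explicit zone, which reaches $x=c\sqrt n$ for log-concave distributions. In Section 3, we prove equivalence at all fixed large-deviation levels inside the support for symmetric log-concave distributions, and show that $R_n$ can be exponentially large for other symmetric distributions. For exponential samples, we replace (1) by the bound $R_n(x)\leqslant1+C/\ln(2+x)$, valid for all $n$ and $x\geqslant0$.

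Unless stated otherwise, $c$ and $C$ denote positive constants that may depend on $F$, but not on $n$ or $x$.

## 2. MODERATE DEVIATIONS

For integers $j\geqslant1$, put

$$q_j^-=-Q(e^{-j}),\qquad q_j^+=Q(1-e^{-j}),\qquad\Delta_j^\pm=q_{j+1}^\pm-q_j^\pm .$$

The sequences $q_j^\pm$ are nondecreasing and eventually positive. Slow variation of $Q$ at both ends means that

$$\Delta_j^-/q_j^-\to0\quad\text{and}\quad\Delta_j^+/q_j^+\to0\qquad\text{as }j\to\infty. \tag{3}$$

This holds for bounded, log-concave, Weibull, and lognormal distributions, and fails for Pareto tails. Define

$$\varepsilon(u)=\sup_{j\geqslant u}\max_\pm\frac{\Delta_j^\pm}{q_j^\pm},\qquad D(u)=1+\max_{j\leqslant u}\max_\pm\Delta_j^\pm .$$

**THEOREM 1.** *Under condition* (3), *there are positive constants $c_0,x_0,C$, depending only on $F$, such that the inequalities*

$$x\geqslant x_0,\qquad xD(x^2+\ln n)\leqslant c_0\sqrt n \tag{4}$$

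*imply*

$$R_n(x)\leqslant1+C\Big(\varepsilon(\ln x)+\frac1x+\frac x{\sqrt n}\Big). \tag{5}$$

*If $F$ has a nonzero absolutely continuous component, the term $x/\sqrt n$ can be omitted.*

Suppose, for example, that $F$ has a log-concave density. Then $\ln F$ and $\ln(1-F)$ are concave, so the $\Delta_j^\pm$ are nonincreasing. Hence $D$ is bounded, $\varepsilon(u)=O(1/u)$, and

$$R_n(x)\leqslant1+C/\ln x,\qquad x_0\leqslant x\leqslant c\sqrt n. \tag{6}$$

For a Weibull distribution with shape parameter $\beta<1$, we have $D(u)=O(u^{1/\beta-1})$. For large $n$, the same bound then holds up to $x=cn^{\beta/(4-2\beta)}$.

The next theorem shows that condition (3) cannot be weakened.

**THEOREM 2.** *Let $F$ be any distribution with mean $0$ and variance $1$, and let $L_n$ stand for either $T_n$ or $W_n$. Then*

$$\lim_{x\to\infty}\limsup_{n\to\infty}\frac{\mathbb P\{L_n>x\sqrt n\}}{\mathbb P\{|S_n|>x\sqrt n\}}=1$$

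*if and only if* (3) *holds.*

We first introduce notation common to all the proofs. Let $X_i=Q(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$, and put

$$K(t)=\#\{i:U_i\leqslant t\},\qquad\alpha(t)=nt-K(t),\qquad y=x\sqrt n .$$

The symbols $U_i',X_i',K'$ refer to an independent copy of the sample, and $\mathbb E'$ is expectation over that copy alone. Since $dQ([s,t))=Q(t)-Q(s)$, we have $S_n=\int\alpha\,dQ$, $W_n=\int|\alpha|\,dQ$, and

$$N:=\sum_{i=1}^n\mathbb E'(X'_{n:i}-X_{n:i})^+=\int\mathbb E'(K-K')^+\,dQ .$$

Put $V=S_n+2N$. Then $V=\sum_i\mathbb E'|X_{n:i}-X'_{n:i}|=\int\mathbb E'|K-K'|\,dQ$, so the Jensen and triangle inequalities give

$$\max(T_n,W_n)\leqslant V\leqslant W_n+\sqrt n\int\sqrt{t(1-t)}\,dQ(t). \tag{7}$$

The last integral is finite under (3), because $q_j^\pm=e^{o(j)}$. By (7),

$$R_n(x)-1\leqslant\frac{\mathbb P\{|S_n|\leqslant y<V\}}{\mathbb P\{|S_n|>y\}}. \tag{8}$$

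We shall show that, when $V$ is large, $\alpha$ almost always keeps one sign away from the ends of $(0,1)$. The numerator in (8) is then controlled by the sign changes near the ends.

Let $\delta=e^{-j_0}$, where $j_0\geqslant2$ will be chosen later. We split $(0,1)$ into the *middle* $[\delta,1-\delta)$ and the *blocks* $[e^{-j-1},e^{-j})$ and $[1-e^{-j},1-e^{-j-1})$, $j\geqslant j_0$. The blocks have $dQ$-masses $\Delta_j^-$ and $\Delta_j^+$. Let $\nu$ be the number of the $U_i$ in the middle. By Hoeffding's inequality, if $\alpha\geqslant r>0$ throughout the middle, then

$$\int_{[\delta,1-\delta)}\mathbb E'(K-K')^+\,dQ\leqslant C(\delta)\sqrt n\,e^{-2r^2/n}. \tag{9}$$

When working at one end, we omit the index $\pm$, use the distance $s$ to the endpoint as the variable, and write $\mu$ for $dQ$ in this variable. There $K-K'=A(s)-B(s)$, where $A(s)$ and $B(s)$ count points within distance $s$ of the endpoint. At the left end, $A$ counts the $U_i$ and $B$ counts the $U_i'$. At the right end, the roles are reversed.

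**LEMMA 1.** *Let $\mu_0$ be a finite sum of measures indexed by $k\geqslant0$, where the $k$th is carried by $[e^{-j-k-1},e^{-j-k}]$ and has mass at most $\min(D,de^{k/8})$ for some numbers $D>0$, $d\geqslant0$. Let $K_1,K_2$ be independent copies of $K$, and let $Z=\int|K_1-K_2|\,d\mu_0$. If $0<\theta\leqslant1/(8D)$ and $w=\theta d\sqrt{ne^{-j}}$, then, with an absolute constant $C$,*

$$\theta\,\mathbb EZ\leqslant Cw,\qquad\mathbb Ee^{\theta Z}\leqslant\exp\{\theta\,\mathbb EZ+Cw^2\}.$$

*Proof.* The first bound follows from $\mathbb E|K_1(s)-K_2(s)|\leqslant\sqrt{2ns}$.

The variable $Z$ is the $L^1(\mu_0)$-norm of a sum of $n$ independent copies $\chi_i$ of $\chi(s)=\mathbb I\{U_1\leqslant s\}-\mathbb I\{U_1'\leqslant s\}$. By Yurinskii's decomposition [21], $Z-\mathbb EZ$ is a sum of martingale differences bounded in modulus by $\|\chi_i\|+\mathbb E\|\chi\|$. Using $e^u\leqslant1+u+u^2e^{|u|}/2$ and convexity, we get

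$$\ln\mathbb Ee^{\theta(Z-\mathbb EZ)}\leqslant2n\theta^2\,\mathbb E\|\chi\|^2e^{2\theta\|\chi\|}.$$

If $\min(U_1,U_1')\in(e^{-j-k-1},e^{-j-k}]$, then $\|\chi\|\leqslant(k+1)\min(D,de^{k/8})$. If this minimum exceeds $e^{-j}$, then $\|\chi\|=0$. So the last expectation is at most

$$\sum_{k\geqslant0}2e^{-j-k}(k+1)^2d^2e^{(2k+1)/4}\leqslant Cd^2e^{-j}.\qquad\square$$

**LEMMA 2.** *Suppose that the law $F^0$ of $X_1$, given that $U_1$ lies in the middle, is nondegenerate. Let $\widetilde Q=Q$ on the middle, $\widetilde S=\sum_i\widetilde Q(U_i)$, $0<\lambda\leqslant\bar\lambda$, and $M=\mathbb Ee^{\lambda\widetilde Q(U_1)}<\infty$. Let $\mathbb P_\lambda$ be the measure under which the $U_i$ are independent with density $e^{\lambda\widetilde Q}/M$. If $N^*\geqslant0$ depends only on the points outside the middle, then*

$$\mathbb P\{\widetilde S\leqslant y<\widetilde S+2N^*,\ \nu\geqslant\gamma n\}\leqslant\frac{CM^ne^{-\lambda y}}{\sqrt n}\,\mathbb E_\lambda(N^*+\omega)e^{2\lambda N^*},$$

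*where $C$ depends only on $F,\delta,\bar\lambda$, and $\gamma>0$. Here $\omega=1$ in general, and one may take $\omega=1/n$ if $F^0$ has a nonzero absolutely continuous component.*

*Proof.* On the event in question, $d\mathbb P/d\mathbb P_\lambda\leqslant M^ne^{-\lambda y}e^{2\lambda N^*}$. Under $\mathbb P_\lambda$, condition on the indices and values of the points outside the middle. The remaining $\nu$ summands are independent, and their common law is at least $cF^0$. Their characteristic function $\phi$ therefore satisfies $|\phi|\leqslant1-c(1-|\phi_0|)$, where $\phi_0$ is that of $F^0$.

Hence $|\phi(u)|\leqslant e^{-cu^2}$ on some interval $|u|\leqslant u_0$. If there is an absolutely continuous component, then also $|\phi(u)|\leqslant e^{-c}$ for $|u|>u_0$.

By Esseen's inequality [17, Chapter III], the sum falls in a given interval of length at most $\ell$ with probability at most $C\ell\int_{|u|\leqslant1/\ell}|\phi|^\nu du$. Take $\ell=2N^*+1/u_0$ in the general case and $\ell=2N^*+1/n$ in the second case. For $\nu\geqslant\gamma n$, this gives $C(N^*+\omega)/\sqrt n$. $\square$

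The primed sample remains uniform under $\mathbb P_\lambda$. We write $na(s)$ and $nb(s)$ for the $\mathbb P_\lambda$-means of $A(s)$ and $B(s)$. Thus $b(s)=s$ at the left end and $a(s)=s$ at the right end.

*Proof of Theorem 1.* Choose $j_0$ so large that $q_{j_0}^\pm>0$, that $F^0$ is nondegenerate and has an absolutely continuous component if $F$ does, and that $\varepsilon(j_0)$ is smaller than both $1/8$ and an absolute constant specified in Step 3. The function $m(t)=-\int_0^tQ(s)\,ds$ is positive on $(0,1)$. Put $\gamma=\frac12\min_{[\delta,1-\delta]}m$, and fix $\eta\in(0,1/4)$ with $\sqrt{11\eta}+\eta\leqslant\gamma$. The constants $c_0$ and $1/x_0$ are chosen last and are sufficiently small. Write $D=D(x^2+\ln n)$.

*Step 1. Truncation and change of measure.* Let $J=\lceil x^2+\ln n\rceil$, and let $\widetilde Q$ be $Q$ clipped at the levels $-q_J^-$ and $q_J^+$. Let $\Omega_0$ be the event that all $U_i$ lie in $(e^{-J},1-e^{-J})$, so that $\mathbb P(\Omega_0^c)\leqslant2e^{-x^2}$. On $\Omega_0$ we have $S_n=\widetilde S$, and the blocks with $j\geqslant J$ contribute to each of $W_n$ and $N$ at most

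$$n\,\mathbb E|Q(U_1)-\widetilde Q(U_1)|\leqslant n\sqrt{2e^{-J}}\leqslant h:=\sqrt{2n}\,e^{-x^2/2}. \tag{10}$$

On the $j$th block, $|\widetilde Q|\leqslant\min(C+jD,\,Ce^{j/8})$. Hence $\int_0^1(1+|\widetilde Q|^3)e^{|\lambda\widetilde Q|}\,dt\leqslant C$ for $|\lambda|\leqslant1/(4D)$. In this range, $\widetilde\Lambda(\lambda)=\ln\mathbb Ee^{\lambda\widetilde Q(U_1)}$ has a bounded third derivative. Moreover, $|\widetilde\Lambda'(0)|\leqslant h/n$, and $\widetilde\Lambda''(0)\to1$ as $x\to\infty$, uniformly in $n$.

By (4), the equation $\widetilde\Lambda'(\lambda)=y/n$ therefore has a solution satisfying

$$\frac12\leqslant\frac{\lambda\sqrt n}x\leqslant2,\qquad|\widetilde\Lambda(\lambda)|\leqslant2\lambda^2,\qquad p:=e^{n\widetilde\Lambda(\lambda)-\lambda y}\geqslant e^{-(1+\eta)x^2/2}. \tag{11}$$

In particular, $\lambda D\leqslant2c_0$. The Berry–Esseen inequality gives $\mathbb P_\lambda\{0<\widetilde S-y\leqslant1/\lambda\}\geqslant c/x-C/\sqrt n\geqslant c/(2x)$. Returning to $\mathbb P$ and subtracting $\mathbb P(\Omega_0^c)$, we obtain

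$$\mathbb P\{S_n>y\}\geqslant cp/x. \tag{12}$$

At a given end and for $j_0\leqslant j<J$, let $Z_j$ be the integral of $|K_1-K_2|$ with respect to $\mu$ over the blocks $j,\dots,J-1$. Since $\Delta_{j+k}\leqslant\varepsilon(j)q_je^{k/8}$, Lemma 1 applies to $Z_j$ with $d=d_j:=\min(D,\varepsilon(j)q_j)$.

*Step 2. The sign in the middle.* Let $G_\pm$ be the event that $\nu\geqslant n/2$ and $\pm\alpha\geqslant\gamma y$ throughout the middle. We claim that

$$\mathbb P\big(\{V>y\}\setminus(G_+\cup G_-)\big)\leqslant Ce^{-(1+\eta)^2x^2/2}. \tag{13}$$

First, $\mathbb P\{\nu<n/2\}\leqslant e^{-cn}\leqslant e^{-x^2}$. Next, apply Lemma 1 with $\theta=2x/(\eta\sqrt n)$, so that $w\leqslant2xq_je^{-j/2}/\eta$. For a sufficiently large fixed $j_1$, this gives $\mathbb Ee^{\theta Z_{j_1}}\leqslant e^{x^2}$ at both ends. By the Jensen and Markov inequalities, the blocks $j_1,\dots,J-1$ at one end contribute more than $\eta y$ to $W_n$ with probability at most $e^{-x^2}$. In view of (7) and (10), outside an event of probability $Ce^{-x^2}$ the inequality $V>y$ implies

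$$\int_{[e^{-j_1},\,1-e^{-j_1})}|\alpha|\,dQ\geqslant(1-3\eta)y. \tag{14}$$

We now use two classical facts. By [15], a Brownian bridge can be constructed together with the sample so that

$$\mathbb P\{\|\alpha-\sqrt nB^0\|_\infty>C\ln n+r\}\leqslant Ce^{-cr},\qquad r>0.$$

By the Gaussian isoperimetric inequality [9] and the bound $\mathbb P\{\|B^0\|_\infty\leqslant1\}>1/2$, with probability at least $1-e^{-r^2/2}$ the bridge lies within uniform distance 1 of an absolutely continuous function that vanishes at 0 and 1 and whose derivative has $L^2$-norm at most $r$.

Put $\eta_1=\eta/(1+q_{j_1}^-+q_{j_1}^+)$. Use the first fact with $r=\eta_1y/4\geqslant\eta_1x^2/(4c_0)$ and the second with $r=(1+\eta)x$. Outside an event of the probability allowed in (13), we obtain an absolutely continuous function $\varphi$ with

$$\varphi(0)=\varphi(1)=0,\qquad\|\varphi'\|_2\leqslant1+\eta,\qquad\|\alpha/y-\varphi\|_\infty\leqslant\eta_1 .$$

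By (14) and integration by parts, $-\int_0^1|\varphi|'Q\,dt=\int|\varphi|\,dQ\geqslant1-4\eta$. The derivatives of $|\varphi|$ and $\varphi$ have the same $L^2$-norm, and $\|Q\|_2=1$. Therefore

$$\big\||\varphi|'+Q\big\|_2^2\leqslant(1+\eta)^2+1-2(1-4\eta)\leqslant11\eta .$$

It follows that $\big\||\varphi|-m\big\|_\infty\leqslant\sqrt{11\eta}$, and so $|\varphi|\geqslant\gamma+\eta$ in the middle. Being continuous, $\varphi$ has one sign there. This proves (13).

*Step 3. The ends.* Let $N^-$ and $N^+$ be the contributions to $N$ of the blocks $j_0,\dots,J-1$ at the left and right ends. We claim that

$$\mathbb E_\lambda e^{6\lambda N^\pm}-1\leqslant C\big(\varepsilon(\ln x)+1/x\big). \tag{15}$$

Fix an end, and put

$$r_j=\lambda q_j/2,\qquad\kappa_j=\min(1,r_j),\qquad v_j=\kappa_j\sqrt{ne^{-j}},\qquad w_j=\lambda d_j\sqrt{ne^{-j}}.$$

By (11), $|\widetilde\Lambda(\lambda)|\leqslant r_{j_0}$. Hence, for $j_0\leqslant j<J$ and $s\leqslant e^{-j}$, we have $a(s)\leqslant e^{-r_j}s$ at the left end and $b(s)\geqslant e^{r_j}s$ at the right end. In both cases $a(s)\leqslant s\leqslant b(s)$.

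Realize the counts under $\mathbb P_\lambda$ as $A(s)=K_1(a(s))$ and $B(s)=K_2(b(s))$. Then $(A-B)^+\leqslant|K_1-K_2|$. Let $H_j$ be the event that $A>B$ somewhere on the $j$th block. Applying Jensen's inequality to $\mathbb E'$ and considering the smallest $j$ for which $H_j$ occurs, we get

$$\mathbb E_\lambda e^{6\lambda N^\pm}-1\leqslant\sum_{j=j_0}^{J-1}\mathbb E\,\mathbb I_{H_j}(e^{6\lambda Z_j}-1)\leqslant\sum_{j=j_0}^{J-1}\mathbb P(H_j)^{1/2}\,\|e^{6\lambda Z_j}-1\|_2 . \tag{16}$$

We bound $\mathbb P(H_j)$ in two ways. On $H_j$ there is $u\in[e^{-j-1},e^{1-j}]$ with $K_1(e^{-\kappa_j}u)>K_2(u)$. So one of the processes $|K_l(t)-nt|$ exceeds $n\kappa_je^{-j-1}/4$ somewhere on $[0,e^{1-j}]$. Since $(K_l(t)-nt)/(1-t)$ is a martingale, Doob's inequality and Bernstein's bound on the binomial moment generating function give $\mathbb P(H_j)\leqslant4e^{-4c_1v_j^2}$ with an absolute constant $c_1>0$.

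The event $H_j$ also implies $A(e^{-j})\geqslant B(e^{-j-1})+1$. Hence

$$\mathbb P(H_j)\leqslant\mathbb EA(e^{-j})\cdot\mathbb E\frac1{B(e^{-j-1})+1}\leqslant\frac{a(e^{-j})}{b(e^{-j-1})}\leqslant e^{1-r_j}.$$

Together, the two bounds give $\mathbb P(H_j)^{1/2}\leqslant Ce^{-r_j/4-c_1v_j^2}$.

Next, $\mathbb E(e^{6\lambda Z_j}-1)^2\leqslant\mathbb Ee^{12\lambda Z_j}-1-12\lambda\,\mathbb EZ_j$. By Lemma 1,

$$\|e^{6\lambda Z_j}-1\|_2\leqslant C_2w_je^{C_2w_j^2}$$

with an absolute constant $C_2$. Considering the cases $r_j\leqslant1$ and $r_j>1$, we find

$$w_j\leqslant\max(2\varepsilon(j),\lambda D)\,v_j,\qquad w_j\leqslant2\varepsilon(j)\max(1,r_j)\,v_j .$$

By the first inequality, $C_2w_j^2\leqslant c_1v_j^2/2$ once $\varepsilon(j_0)$ and $c_0$ are below an absolute constant. By the second, the right-hand side of (16) is then at most

$$C\sum_{j\geqslant j_0}\varepsilon(j)\,v_je^{-c_1v_j^2/2}.$$

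Since $v_{j+1}\leqslant e^{-3/8}v_j$, the terms with $j\geqslant\ln x$ sum to at most $C\varepsilon(\ln x)$. For $j<\ln x$ we have $v_j\geqslant c\sqrt x$, so these terms sum to at most $C/x$. This proves (15).

*Step 4. Conclusion.* By (9) and (10), on $G_+\cap\Omega_0$ we have

$$N\leqslant N^*:=N^-+N^++h+C\sqrt n\,e^{-2\gamma^2x^2}.$$

By (15) and the Cauchy–Schwarz inequality, $\mathbb E_\lambda e^{3\lambda N^*}-1\leqslant C(\varepsilon(\ln x)+1/x)$. Since $ue^{2u}\leqslant e^{3u}-1$ for $u\geqslant0$, Lemma 2 and (11) yield

$$\mathbb P\big(\{|S_n|\leqslant y<V\}\cap G_+\cap\Omega_0\big)\leqslant\frac{Cp}x\Big(\varepsilon(\ln x)+\frac1x+\lambda\omega\Big).$$

By (12), the factor $p/x$ may be replaced by $\mathbb P\{|S_n|>y\}$. The statistic $V$ is unchanged by reflection of both samples, so the same argument with the ends interchanged applies to $G_-$. By (11) and (12), the probabilities of $\Omega_0^c$ and of the event in (13) are at most $Cx^{-1}\mathbb P\{|S_n|>y\}$.

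Finally, $\lambda\omega\leqslant2x/\sqrt n$ when $\omega=1$, and $\lambda\omega\leqslant1/x$ when $\omega=1/n$. Both assertions now follow from (8). $\square$

*Proof of Theorem 2.* Under (3), $D(x^2+\ln n)=n^{o(1)}$ for fixed $x$. Sufficiency therefore follows from Theorem 1.

For necessity, suppose that (3) fails at the right end; the left end is treated symmetrically. Then $Q$ is unbounded above. Let $t_0$ be a continuity point of $Q$, and put

$$u=Q(t_0),\qquad Y_i=(X_i-u)^+,\qquad\Sigma_n=\sum_{i=1}^n(Y_i-\mathbb EY_i)=\int_{[t_0,1)}\alpha\,dQ .$$

Clearly, $W_n\geqslant S_n-2\Sigma_n$. With $k=\lfloor nt_0\rfloor$, we also have $T_n\geqslant S_n-2\sum_{i>k}(X_{n:i}-\mathbb EX_{n:i})$ and

$$\sum_{i=1}^nY_i-\sum_{i>k}(X_{n:i}-u)=\int_{(0,t_0)}(K-k)^+dQ+\int_{[t_0,1)}(k-K)^+dQ .$$

The mean of each integrand is at most $\sqrt n+1$. For $|t-t_0|>\tau>1/n$, it is also at most $nt(1-t)/(n\tau-1)$. Since $dQ(\{t_0\})=0$ and $\int t(1-t)\,dQ<\infty$, the right-hand side has mean $o(\sqrt n)$. Thus, for both choices of $L_n$,

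$$L_n\geqslant\max\big(|S_n|,\ S_n-2\Sigma_n-o_{\mathbb P}(\sqrt n)\big). \tag{17}$$

Put $v^2=\mathbb EY_1^2$ and $\beta=\mathbb EX_1Y_1=v^2+u\,\mathbb EY_1$. The pair $(S_n,\Sigma_n)/\sqrt n$ converges in distribution to $(\zeta_1,\beta\zeta_1+\sigma\zeta_2)$, where $\zeta_1,\zeta_2$ are independent standard normal variables and $\sigma^2=v^2-(\mathbb EY_1)^2-\beta^2$. As $u\to\infty$, the Cauchy–Schwarz inequality shows that $\mathbb EY_1=o(v)$ and $\beta=o(v)$. Hence $\sigma\sim v$ and $x:=v/\beta\to\infty$.

On the event $\{x-v<\zeta_1\leqslant x,\ \sigma\zeta_2<-2v\}$, we have $|\zeta_1|\leqslant x<\zeta_1-2(\beta\zeta_1+\sigma\zeta_2)$. This event has probability at least $cxv\,\mathbb P\{|\zeta_1|>x\}$. By (17), for large $u$ and $x=v/\beta$,

$$\liminf_{n\to\infty}\frac{\mathbb P\{L_n>x\sqrt n\}}{\mathbb P\{|S_n|>x\sqrt n\}}\geqslant1+\frac{cv^2}{v^2+u\,\mathbb EY_1}. \tag{18}$$

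So far we have used only that $Q$ is unbounded above.

Since (3) fails, there is $\kappa>0$ with $q_{j+1}^+\geqslant(1+\kappa)q_j^+$ for infinitely many $j$. For such $j$, choose $t_0\in(1-2e^{-j},1-e^{-j})$. Then

$$v^2\geqslant\kappa^2u^2e^{-j-1},\qquad u\,\mathbb EY_1\leqslant uv\sqrt{2e^{-j}}\leqslant\sqrt{2e}\,v^2/\kappa .$$

So the right-hand side of (18) stays bounded away from 1 along a sequence $x\to\infty$. $\square$

## 3. LARGE DEVIATIONS

### 3.1. Log-concave distributions

Let $\mathcal F$ be the class of functions $f$ on the support of $F$ with $|f(u)-f(v)|\leqslant|u-v|$ and $\mathbb Ef(X_1)=0$. By Kantorovich duality, $W_n=\sup_{f\in\mathcal F}\sum_if(X_i)$. Put

$$\Lambda_f(\lambda)=\ln\mathbb Ee^{\lambda f(X_1)},\qquad\Lambda(\lambda)=\ln\mathbb Ee^{\lambda X_1},\qquad\lambda_*=\sup\{\lambda:\mathbb Ee^{\lambda|X_1|}<\infty\}.$$

**THEOREM 3.** *Let $F$ have a log-concave density, and let $0<\lambda_1\leqslant\lambda_2<\lambda_*$. Suppose that, for every $\lambda\in[\lambda_1,\lambda_2]$,*

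$$\Lambda_f(\lambda)<\Lambda(\lambda)\quad\text{for all }f\in\mathcal F\text{ other than }f(u)\equiv u\text{ and }f(u)\equiv-u. \tag{19}$$

*Then $R_n(\sqrt n\,\Lambda'(\lambda))\to1$ as $n\to\infty$, uniformly in $\lambda\in[\lambda_1,\lambda_2]$.*

*Remark.* Some condition like (19) is needed for equivalence at all levels. For any $F$, any $f\in\mathcal F$, and $0<\lambda<\lambda_*$, integration of the tails gives

$$\sup_{x\geqslant0}R_n(x)\geqslant\frac{\mathbb Ee^{\lambda W_n}}{\mathbb Ee^{\lambda|S_n|}}\geqslant\frac12\exp\Big\{n\big(\Lambda_f(\lambda)-\max_\pm\Lambda(\pm\lambda)\big)\Big\}.$$

Let $X_1$ take each of the values $\pm a$ with probability $1/(2a^2)$ and equal $0$ otherwise. For $f(u)=|u|-1/a$ and $\lambda=1/a$,

$$\Lambda_f(\lambda)-\Lambda(\pm\lambda)=(e-1-\cosh1)a^{-2}+O(a^{-4}),$$

which is positive for large $a$. By continuity, this remains true after adding a small uniform noise and restandardizing. Thus the upper restriction on $x$ in (4) cannot be removed, even for bounded symmetric distributions with a density.

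**COROLLARY.** *Let $F$ have a symmetric log-concave density, and let $z>0$ satisfy $F(z)<1$. Then $R_n(x)\to1$ whenever $x\to\infty$ and $x\leqslant z\sqrt n$. In particular, for a standard normal sample with distribution function $\Phi$,*

$$\mathbb P\{T_n>x\sqrt n\}\sim\mathbb P\{W_n>x\sqrt n\}\sim2(1-\Phi(x)),\qquad x\to\infty,\quad x=O(\sqrt n).$$

For uniform, Laplace, or logistic samples, explicit asymptotics follow by applying the theorems of Cramér [17, Chapter VIII] and of Bahadur and Ranga Rao [1] to $S_n$.

*Proof of Theorem 3.* We take $\widetilde Q=Q$, $y=n\Lambda'(\lambda)$, and $p=e^{n\Lambda(\lambda)-\lambda y}$. Constants may depend on $\lambda_1,\lambda_2$, and $n$ is large. The Berry–Esseen inequality under $\mathbb P_\lambda$, applied to an interval of large fixed length, gives

$$\mathbb P\{S_n>y\}\geqslant cp/\sqrt n. \tag{20}$$

Now $N^\pm$ denotes the contribution to $N$ of all blocks $j\geqslant j_0$ at one end. Recall that the $\Delta_j$ are bounded. The numbers $\Lambda(\lambda)/\lambda$ lie in a compact subset of the interior of the support. Hence there is $r>0$ such that, for all sufficiently small $\delta$ and at both ends,

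$$a(s)\leqslant s\leqslant b(s),\qquad a(s)\leqslant e^{-r}b(s),\qquad s\leqslant\delta .$$

On the $j$th block, we also have $a/b\leqslant Ce^{-\lambda q_j}$. We shall use the binomial estimate

$$\mathbb E_\lambda e^{\tau(A-B)}\leqslant\exp\{na(e^\tau-1)-nb(1-e^{-\tau})\}, \tag{21}$$

whose right-hand side is at most 1 for $0\leqslant\tau\leqslant r$.

*Step 1. First moments at the ends.* By (21) with $\tau=r/2$,

$$\mathbb E_\lambda(A-B)^+\leqslant\mathbb E_\lambda A\,\mathbb I\{A>B\}\leqslant na\,\mathbb P_\lambda\{A\geqslant B\}\leqslant na\,e^{-cnb}\leqslant C\sqrt{a/b}\,\sqrt{ns}\,e^{-cns/2}.$$

Summing over the blocks, we obtain

$$\mathbb E_\lambda N^\pm\leqslant C\beta_n,\qquad\beta_n:=\frac1n+\sup_{j\geqslant(\ln n)/2}\max_\pm\Delta_j^\pm e^{-\lambda_1q_j^\pm/2}. \tag{22}$$

Here $\beta_n\to0$, since at each end either $q_j\to\infty$ or $\Delta_j\to0$.

*Step 2. Exponential moments at the ends.* Fix $\sigma>0$ with $\lambda_2+3\sigma<\lambda_*$. We show that

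$$\mathbb E_\lambda e^{\theta N^\pm}\leqslant C \tag{23}$$

if $\delta$ is sufficiently small. Any prescribed $\theta>0$ is allowed, except at an unbounded left end of the support, where we take $\theta=2\lambda+3\sigma$.

At a bounded end, the total mass $|\mu|$ of the blocks satisfies $\theta|\mu|\leqslant r$ for small $\delta$. By Jensen's inequality and (21),

$$\mathbb E_\lambda e^{\theta N^\pm}\leqslant\sup_{s\leqslant\delta}\mathbb E_\lambda e^{\theta|\mu|(A-B)^+}\leqslant2 .$$

At an unbounded right end, write $\mathbb E'(A-B)^+\leqslant(2ns-B)^++\mathbb E'(A-2ns)^+$. By the first and fourth binomial moments, the last term is at most $C\min(ns,1/(ns))$, so its $\mu$-integral is bounded. Suppose that $j$ is the first block on which $B<2ns$ somewhere. Then $\int(2ns-B)^+d\mu\leqslant C_3ne^{-j}$, with $C_3$ independent of $\delta$. The probability of this event is at most

$$\mathbb P_\lambda\{B(e^{-j-1})<2ne^{-j}\}\leqslant\exp\{2ne^{-j}-nb(e^{-j-1})/2\}\leqslant\exp\{-(\theta C_3+1)ne^{-j}\}$$

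for small $\delta$, because $b(s)/s\to\infty$. Consequently,

$$\mathbb E_\lambda\exp\Big\{\theta\int(2ns-B)^+d\mu\Big\}-1\leqslant\sum_j\theta C_3\,ne^{-j}\exp\{-ne^{-j}\}\leqslant C .$$

At an unbounded left end, write $\mathbb E'(A-B)^+\leqslant(A-ns/2)^++\mathbb E'(ns/2-B)^+$. The last term again has a bounded integral. If $j$ is the first block on which $A>ns/2$ somewhere, then

$$A(e^{-j})>ne^{-j}/6,\qquad\int(A-ns/2)^+d\mu\leqslant\sum_iY_i,\quad\text{where }Y_i=(-q_j-X_i)^+ .$$

By log-concavity, the law of $Y_1$ given $X_1\leqslant-q_j$ is stochastically nonincreasing in $j$. Since $\theta-\lambda\leqslant\lambda_2+3\sigma<\lambda_*$, it follows that, for small $\delta$,

$$\pi_j:=\mathbb E_\lambda e^{1+\theta Y_1}\mathbb I\{X_1\leqslant-q_j\}\leqslant Ce^{-\lambda q_j}e^{-j}\leqslant e^{-j}/12 .$$

Bounding the indicator of $\{A(e^{-j})>ne^{-j}/6\}$ by $\exp\{A(e^{-j})-ne^{-j}/6\}$, we get

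$$\mathbb E_\lambda\exp\Big\{\theta\int(A-ns/2)^+d\mu\Big\}-1\leqslant\sum_j\exp\{-ne^{-j}/6\}\,(e^{n\pi_j}-1)\leqslant C .$$

This proves (23).

Steps 1 and 2 did not use (19), so they also apply to the reflected sample. Fix $\delta$ suitable for both samples, with $\theta$ at the right end so large that Hölder's inequality gives

$$\mathbb E_\lambda e^{(2\lambda+2\sigma)(N^-+N^+)}\leqslant C. \tag{24}$$

*Step 3. The sign in the middle.* For $f\in\mathcal F$, put

$$H_{\lambda,f}(t)=\int_0^te^{\lambda f(Q(s))-\Lambda_f(\lambda)}\,ds,$$

and write $H_{\lambda,\pm}$ when $f(u)=\pm u$. There is $\gamma>0$ such that, for all $\lambda\in[\lambda_1,\lambda_2]$,

$$\pm(t-H_{\lambda,\pm}(t))\geqslant3\gamma\ \text{ in the middle},\qquad H_{\lambda,\pm}(1-\delta)-H_{\lambda,\pm}(\delta)\geqslant5\gamma .$$

Let $G_\pm$ now be the event that $\nu\geqslant\gamma n$ and $\pm\alpha\geqslant\gamma n$ throughout the middle. Put $G=G_+\cup G_-$.

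The class $\mathcal F$ is compact under locally uniform convergence, and $|f(u)|\leqslant|u|+1$ on it. Hence $\Lambda_f(\lambda)$ and $H_{\lambda,f}$ (in the uniform norm) are continuous in $(\lambda,f)$. In particular, (19) gives $\Lambda_f(\lambda)\leqslant\Lambda(\lambda)$ for all $f\in\mathcal F$, including $f(u)=-u$. By compactness, there is $\eta\in(0,2\gamma^2)$ such that every pair $(\lambda,f)$ satisfies

$$\Lambda_f(\lambda)\leqslant\Lambda(\lambda)-\eta\qquad\text{or}\qquad\min_\pm\|H_{\lambda,f}-H_{\lambda,\pm}\|_\infty<\gamma .$$

In the second case, $G^c$ implies $\|K/n-H_{\lambda,f}\|_\infty>\gamma$. For a sample from $H_{\lambda,f}$, this has probability at most $2e^{-2n\gamma^2}$, by [16]. So in both cases

$$\mathbb E\,\mathbb I_{G^c}\exp\Big\{\lambda\sum_if(X_i)\Big\}\leqslant2e^{n(\Lambda(\lambda)-\eta)}. \tag{25}$$

For every $\tau>0$, there is a finite set $\mathcal F_0\subset\mathcal F$ such that each $f\in\mathcal F$ satisfies $f\leqslant f_0+\tau$ for some $f_0\in\mathcal F_0$. Indeed, let $\bar u$ be the point of $[-\ell,\ell]$ nearest to $u$, and put $\bar f(u)=f(\bar u)+|u-\bar u|$. Then $\bar f\geqslant f$, and $\mathbb E\bar f(X_1)\leqslant2\mathbb E(|X_1|-\ell)^+\leqslant\tau/2$ for large $\ell$. The functions $\bar f-\mathbb E\bar f(X_1)$ form a subset of $\mathcal F$ that is totally bounded in the uniform norm, and we take a $\tau/2$-net of it.

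By (7), $V\leqslant\max_{f\in\mathcal F_0}\sum_if(X_i)+\tau n+C\sqrt n$. Taking $\tau=\eta/(4\lambda_2)$ and using (25), we get

$$\mathbb P(\{V>y\}\setminus G)\leqslant Cp\,e^{-\eta n/2}. \tag{26}$$

*Step 4. Conclusion.* By (9), on $G_+$ we have $N\leqslant N^*:=N^-+N^++C/n$. Choose $\kappa\in(0,1)$ with $2\lambda_2\kappa/(1-\kappa)\leqslant\sigma$. Hölder's inequality, (22), and (24) give

$$\mathbb E_\lambda N^*e^{2\lambda N^*}\leqslant(\mathbb E_\lambda N^*)^\kappa\big(\mathbb E_\lambda N^*e^{(2\lambda+\sigma)N^*}\big)^{1-\kappa}\leqslant C\beta_n^\kappa .$$

By Lemma 2, the event $\{|S_n|\leqslant y<V\}\cap G_+$ has probability at most $Cp\beta_n^\kappa/\sqrt n$. For $G_-$, the reflected sample gives the same bound with $e^{n\Lambda(-\lambda)-\lambda y}\leqslant p$ in place of $p$. Combining these bounds with (8), (20), and (26), we obtain

$$R_n(\sqrt n\,\Lambda'(\lambda))\leqslant1+C\beta_n^\kappa . \tag{27}$$

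Since $\beta_n\to0$, this completes the proof. $\square$

*Proof of the Corollary.* The derivative $\Lambda'$ maps $(0,\lambda_*)$ onto $(0,\operatorname{ess\,sup}X_1)$. When $\lambda_*<\infty$, this holds because the density is at least $ce^{-\lambda_*|u|}$, so that $\Lambda(\lambda_*)=\infty$. In view of (6) and Theorem 3, it remains to verify (19).

For a symmetric log-concave law, half-lines solve the isoperimetric problem [5]: if a Borel set has probability at least $s$, then its closed $h$-neighborhood has probability at least $F(Q(s)+h)$. Let $Q_f$ be the quantile function of $f(X_1)$. Applying this fact to $\{f\leqslant Q_f(s)\}$, we get $Q_f(t)-Q_f(s)\leqslant Q(t)-Q(s)$ for $s<t$. So $\psi=Q-Q_f$ is nondecreasing and has integral zero. By convexity and Chebyshev's integral inequality,

$$\int_0^1e^{\lambda Q}\,dt\geqslant\int_0^1e^{\lambda Q_f}(1+\lambda\psi)\,dt\geqslant\int_0^1e^{\lambda Q_f}\,dt .$$

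Equality forces $\psi=0$ almost everywhere, and then $\mathbb E(f(X_1)-f(X_2))^2=\mathbb E(X_1-X_2)^2$. Thus $f$ is an isometry of the support with mean zero, that is, $f(u)\equiv\pm u$. $\square$

### 3.2. A probability inequality for exponential samples

We return to the setting of (1). Here $S_n+n$ has a gamma distribution, so the next theorem determines the tails of $T_n$ and $W_n$ explicitly, up to a bounded factor, with no restriction on $n$ or $x$.

**THEOREM 4.** *Let $X_i=\xi_i-1$, where the $\xi_i$ are exponential with parameter $1$. There is an absolute constant $C$ such that, for all $n\geqslant1$ and $x\geqslant0$,*

$$1\leqslant R_n(x)\leqslant1+\frac C{\ln(2+x)}. \tag{28}$$

*The order of the last term is exact: there is $c>0$ such that, for $L_n=T_n$ or $L_n=W_n$ and all sufficiently large $x$,*

$$\liminf_{n\to\infty}\frac{\mathbb P\{L_n>x\sqrt n\}}{\mathbb P\{|S_n|>x\sqrt n\}}\geqslant1+\frac c{\ln x}. \tag{29}$$

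*Proof of Theorem 4.* In (18), we now have $v^2=2e^{-u-1}$ and $\beta=(u+2)e^{-u-1}$. As $u$ grows, $x=v/\beta$ runs through all large values, and $v^2/\beta=2/(u+2)\sim1/\ln x$. This proves (29).

For $x\leqslant x_0$, inequality (28) holds because $\inf_n\mathbb P\{|S_n|>x_0\sqrt n\}>0$. For $x_0\leqslant x\leqslant c\sqrt n$, it follows from (6). Two ranges remain.

*Step 1. The range $c\leqslant y/n\leqslant z$, with $z$ fixed.* Here $\lambda_*=1$ and $\Lambda'(\lambda)=\lambda/(1-\lambda)$. We verify (19) by the covariance method (compare [7]), regarding $f$ as a function of $\xi_1$. Hoeffding's covariance identity has the kernel $k(u,v)=e^{-\max(u,v)}-e^{-u-v}\geqslant0$, and $\int_0^\infty k(u,v)\,du=ve^{-v}$. Therefore

$$\mathbb Ef(\xi_1)e^{\lambda f(\xi_1)}=\lambda\iint k(u,v)f'(u)f'(v)e^{\lambda f(v)}\,du\,dv\leqslant\lambda\,\mathbb E\xi_1e^{\lambda f(\xi_1)}.$$

The law with density proportional to $e^{\lambda f(v)-v}$ has a nonincreasing likelihood ratio with respect to the exponential law with parameter $1-\lambda$. Its mean is thus less than $1/(1-\lambda)$, unless $f(v)-v$ is constant. Apart from this case, $\Lambda_f'<\Lambda'$ on $(0,1)$, which proves (19).

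Since $\Delta_j^-\leqslant Ce^{-j}$, $\Delta_j^+=1$, and $q_j^+=j-1$, we have $\beta_n\leqslant Cn^{-c}$. By (27), $R_n(x)\leqslant1+Cn^{-c}$, which implies (28) in this range. The finitely many small $n$ are absorbed into $C$.

*Step 2. Large values of $y/n$.* Regard $N$ as a function $N(\xi)$ of $\xi=(\xi_1,\dots,\xi_n)$. On the positive orthant, $0\leqslant N\leqslant n$, and $N$ is convex and nonincreasing along rays from the origin. Write $\xi=\Gamma\vartheta$, where $\Gamma=S_n+n$ is independent of the vector $\vartheta$. Put $\rho=y/n-1$, and assume that $\rho\geqslant2$.

If $V=\Gamma-n+2N(\Gamma\vartheta)>y$, then $\Gamma>\rho n$, and hence $\Gamma>y+n-2N(\rho n\vartheta)$. The hazard rate of $\Gamma$ is at most 1. Conditioning on $\vartheta$ and then using Jensen's inequality with $\mathbb E\Gamma=n$, we obtain

$$R_n(x)\leqslant\frac{\mathbb P\{V>y\}}{\mathbb P\{\Gamma>y+n\}}\leqslant\mathbb Ee^{2N(\rho n\vartheta)}\leqslant\Psi_n(\rho):=\mathbb Ee^{2N(\rho\xi)}. \tag{30}$$

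We bound $\Psi_n$ in two ways. By Rényi's representation, $\xi_{n:i}=\sum_{k\leqslant i}E_k/(n-k+1)$ with independent standard exponential variables $E_k$. Hence

$$N(\rho\xi)\leqslant\sum_{k=1}^n\mathbb E'(E_k'-\rho E_k)^+=\sum_{k=1}^ne^{-\rho E_k}.$$

Since $e^{2t}\leqslant1+8t$ on $[0,1]$, this gives

$$\Psi_n(\rho)\leqslant e^{8n/\rho}. \tag{31}$$

For the second bound, note that $\rho\xi$ has the law of $\xi$ under $\mathbb P_{1-1/\rho}$. The left end of the support is bounded, so we may fix $\delta$ such that (23) holds at both ends with $\lambda=1/2$ and $\theta=10$. Put $N^\circ=N^-+N^+$. By (22),

$$\mathbb E_{1/2}\,e^{2N^\circ}-1\leqslant2\big(\mathbb E_{1/2}N^\circ\big)^{1/2}\big(\mathbb E_{1/2}N^\circ e^{4N^\circ}\big)^{1/2}\leqslant Cn^{-c}.$$

Since $N^\circ$ is nonincreasing in the observations, the same bound holds for the sample $\rho\xi$ whenever $\rho\geqslant2$.

For that sample, the event $\{K(1-\delta)>\delta n/2\}$ has probability at most $2^n(1-\delta^{1/\rho})^{\delta n/2}$. This is at most $e^{-3n}$ for $\rho\geqslant\rho_0$, where $\rho_0\geqslant2$ is an absolute constant. On this event we use $e^{2N}\leqslant e^{2n}$. Off it, $\alpha\geqslant\delta n/2$ in the middle, so $N\leqslant N^\circ+C/n$ by (9). Thus

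$$\Psi_n(\rho)\leqslant1+Cn^{-c},\qquad\rho\geqslant\rho_0. \tag{32}$$

For $\rho\geqslant\rho_0$, use (31) if $\rho\geqslant n^2$ and (32) otherwise. Since $x=(\rho+1)\sqrt n$, inequality (30) gives $R_n(x)\leqslant1+Cx^{-c}$ in both cases. Together with Step 1 for $z=\rho_0+1$, this proves (28). $\square$

## REFERENCES

1. R. R. Bahadur and R. Ranga Rao, On deviations of the sample mean, *Ann. Math. Statist.*, **31**, 1015–1027 (1960).
2. E. A. Baklanov and I. S. Borisov, Probability inequalities and limit theorems for generalized L-statistics, *Lith. Math. J.*, **43**(2), 125–140 (2003).
3. E. del Barrio, E. Giné, and C. Matrán, Central limit theorems for the Wasserstein distance between the empirical and the true distributions, *Ann. Probab.*, **27**, 1009–1071 (1999).
4. F. Barthe and N. O'Connell, Matchings and the variance of Lipschitz functions, *ESAIM Probab. Stat.*, **13**, 400–408 (2009).
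5. S. G. Bobkov, Extremal properties of half-spaces for log-concave distributions, *Ann. Probab.*, **24**, 35–48 (1996).
6. S. G. Bobkov and F. Götze, Exponential integrability and transportation cost related to logarithmic Sobolev inequalities, *J. Funct. Anal.*, **163**, 1–28 (1999).
7. S. G. Bobkov, F. Götze, and C. Houdré, On Gaussian and Bernoulli covariance representations, *Bernoulli*, **7**, 439–451 (2001).
8. E. Boissard, Simple bounds for the convergence of empirical and occupation measures in 1-Wasserstein distance, *Electron. J. Probab.*, **16**, 2296–2333 (2011).
9. C. Borell, The Brunn–Minkowski inequality in Gauss space, *Invent. Math.*, **30**, 207–216 (1975).
10. I. S. Borisov and E. A. Baklanov, Probability inequalities for generalized L-statistics, *Siberian Math. J.*, **42**(2), 217–231 (2001).
11. J. Dedecker and F. Merlevède, Behavior of the empirical Wasserstein distance in $\mathbb R^d$ under moment conditions, *Electron. J. Probab.*, **24** (2019); arXiv:1807.09031.
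12. V. Dobrić, M. B. Marcus, and M. Weber, The distribution of large values of the supremum of a Gaussian process, *Astérisque*, **157–158**, 95–127 (1988).
13. N. Fournier and A. Guillin, On the rate of convergence in Wasserstein distance of the empirical measure, *Probab. Theory Related Fields*, **162**, 707–738 (2015).
14. A. Ganesh and N. O'Connell, Large and moderate deviations for matching problems and empirical discrepancies, *Markov Process. Related Fields*, **13**, 85–98 (2007).
15. J. Komlós, P. Major, and G. Tusnády, An approximation of partial sums of independent RV's, and the sample DF. I, *Z. Wahrsch. Verw. Gebiete*, **32**, 111–131 (1975).
16. P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Ann. Probab.*, **18**, 1269–1283 (1990).
17. V. V. Petrov, *Sums of Independent Random Variables*, Springer, Berlin (1975).
18. M. Talagrand, Small tails for the supremum of a Gaussian process, *Ann. Inst. H. Poincaré Probab. Statist.*, **24**, 307–315 (1988).
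19. L. Tolmatz, Asymptotics of the distribution of the integral of the absolute value of the Brownian bridge for large arguments, *Ann. Probab.*, **28**(1), 132–139 (2000).
20. R. Wang, X. Wang, and L. Wu, Sanov's theorem in the Wasserstein distance: a necessary and sufficient condition, *Statist. Probab. Lett.*, **80**, 505–512 (2010).
21. V. V. Yurinskii, Exponential inequalities for sums of random vectors, *J. Multivariate Anal.*, **6**, 473–499 (1976).
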